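\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf 1}
\newcommand{\OP}{O_{\mathsf P}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{Optimal rates of estimation from the signs of a Gaussian
spatial unit root autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the field
$X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}
+\varepsilon_{k,\ell}$ with Gaussian errors and zero boundary values, when only
its signs on an $n\times n$ square are recorded. The parameters lie on the
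boundary of the stability tetrahedron and satisfy $|\gamma|<1$. We show that the
optimal rate of estimation is $n^{7/8}$ on the open faces and $n^{1/2}\log n$ on
the four open edges with $|\gamma|<1$. Hence the rate $n$, obtained by Baran and
Pap for exact observations, cannot be extended to signs. The lower bounds hold
for all estimators, and they are attained by an explicit estimator that counts
sign changes. On the faces the lower bound persists if all values in a fixed
bounded interval are observed exactly.

\medskip\noindent
{\bf Key words:} Spatial autoregression, unit roots, hard limiting, minimax
lower bounds.
\end{abstract}

\section{Introduction}

Unilateral autoregressions serve as models for images and for agricultural field
trials, see \citet{br}. Measurements of this kind often have a limited range, and
in the extreme case each site is only classified as high or low. We study the
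effect of such a limitation on the first order model
\begin{equation}\label{model}
\begin{cases}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}
+\varepsilon_{k,\ell},& k,\ell\ge1,\\
X_{k,0}=X_{0,\ell}=0,& k,\ell\ge0.
\end{cases}
\end{equation}
It is stable when $\theta:=(\alpha,\beta,\gamma)$ is an interior point of the
tetrahedron spanned by $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$ and $(-1,-1,-1)$.

For exact observations, unit roots were first treated in submodels.
\citet{bhat} considered the product case $\gamma=-\alpha\beta$ of
\citet{martin}, while \citet{paul}, \citet{bpz} and \citet{bps} dealt with
$\gamma=0$. For the full model, \citet{baran} found the growth of the variances
on a large part of the boundary of the tetrahedron. \citet{bp} then proved
asymptotic normality of the least squares estimator based on
$R_n:=\{1,\dots,n\}^2$. Their rate is $n$ on a part of each face and on the four
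edges with $|\gamma|<1$, just as in the stable case, and $n^{3/2}$ at the
vertices.

In a stable Gaussian time series the signs determine the correlations through the
arcsine law, and the autoregressive parameters can still be estimated at the
usual rate \citep{kedem}. A recent minimax result of the same type, for
stationary covariance matrices, is due to \citet{cc}. One may therefore ask
whether the rate $n$ of \citet{bp} also survives when only signs are kept. The
closest earlier result that we know of is that of \citet{pp}: in binary choice
models with integrated regressors, a local time governs the information and slows
down estimation. There the integrated process is observed exactly, which is not
so here.

In the present paper we answer the question in the negative and find the best
possible rates. The boundary points with $|\gamma|<1$ fall into two classes.

\smallskip\noindent
{\sc Case A.} $\theta$ belongs to the union $\mathcal F$ of the four open faces.
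One of them is
\[
\mathcal F_0:=\{\theta:\alpha+\beta+\gamma=1,\ \alpha<1,\ \beta<1,\ \gamma<1\}.
\]

\noindent
{\sc Case B.} $\theta$ belongs to the union $\mathcal E$ of the four open edges
on which $|\alpha|=1$ or $|\beta|=1$. One of them is
\[
\mathcal E_0:=\{(1,\beta,-\beta):|\beta|<1\}.
\]

For $K\ge0$ let
\[
Y_n^{(K)}:=\big\{\big(\sign X_s,\ X_s\one_{\{|X_s|\le K\}}\big):s\in R_n\big\}
\]
be the record of an instrument with range $[-K,K]$. Thus $Y_n^{(0)}$ consists of
the signs only.

\begin{Thm}\label{main}
Let \eqref{model} hold with independent standard normal errors, and put
\[
r_n:=\begin{cases}n^{7/8},&\text{if }\theta\in\mathcal F,\\
n^{1/2}\log n,&\text{if }\theta\in\mathcal E.\end{cases}
\]
\begin{enumerate}
\item[\rm(i)] For every $\theta\in\mathcal F\cup\mathcal E$ there exist $c>0$ and
points $\theta_n=\theta+O(1/r_n)$ of the same open face or edge such that, for
all large $n$, every estimator $\widetilde\theta_n$ based on $Y_n^{(0)}$
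satisfies
\[
\max_{\vartheta\in\{\theta,\theta_n\}}
\Prob_\vartheta\big(r_n\|\widetilde\theta_n-\vartheta\|\ge c\big)\ge\frac13 .
\]
If $\theta\in\mathcal F$ and $K_n\ge0$, the same holds for estimators based on
$Y_n^{(K_n)}$, with $(1+K_n)^{1/2}n^{7/8}$ in place of $r_n$.
\item[\rm(ii)] There is an estimator $\widehat\theta_n$ based on $Y_n^{(0)}$ such
that $r_n(\widehat\theta_n-\theta)$ is bounded in $\Prob_\theta$-probability,
uniformly on compact subsets of $\mathcal F$ and of $\mathcal E$.
\end{enumerate}
\end{Thm}

Faces and edges, which share the rate $n$ for exact data, are thus separated by
a power of $n$. On the faces an instrument with a fixed range gives no better
rate than the signs, and the rate $n$ requires a range of order at least
$n^{1/4}$, which is the size of the field itself. The theorem covers the whole of
each open face, including the part $\mathcal F_-$ left out by \citet{bp}.

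We remark that part (i) applies to every class of error distributions containing
the standard normal one, in particular to the class of \citet{bp}. Part (ii) is
proved for normal errors only, and we do not derive a limit distribution. The
vertices and the two edges with $|\gamma|=1$ are not considered.

In what follows $c$ and $C$ are positive constants that may change from line to
line. They, as well as all $O$ and $\OP$ terms, are uniform on compact subsets of
$\mathcal F_0$ or $\mathcal E_0$. Part (i) rests on two bounds for the Fisher
information of the record.

\begin{Pro}\label{lowF}
Let $\theta\in\mathcal F_0$, $\theta_*:=(1,1,-1)$ and
$\theta(t):=\theta_*+e^{-t}(\theta-\theta_*)$. For every $K\geq0$ and every
bounded measurable function $f$ of $Y_n^{(K)}$,
\[
\Big(\frac{d}{dt}\E_{\theta(t)}f\,\Big|_{t=0}\Big)^2
\le C(1+K)\,n^{7/4}\,\E_\theta f^2 .
\]
\end{Pro}

\begin{Pro}\label{lowE}
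Let $\theta=(1,\beta,-\beta)\in\mathcal E_0$ and $n\ge2$. For every function $f$
of $Y_n^{(0)}$,
\[
\Big(\frac{d}{d\beta}\E_\theta f\Big)^2\le C\,n(\log n)^2\,\E_\theta f^2 .
\]
\end{Pro}

To prove these bounds we write the score of the exact data as a Gaussian
divergence, expand it over dyadic scales, and cut off the terms that cannot
change the record. Localization of such weights is familiar from \citet{four},
and cutoffs built from a modulus of continuity were used by \citet{fn}.

The estimator counts sign changes. Let
$R_n':=\{(k,\ell)\in\mathbb N^2:n/2\le k,\ell\le n-2\}$ and
\[
\mathcal L:=\{(1,0),(2,0),(0,1),(1,1),(2,1),(1,2)\}.
\]
For $h\in\mathcal L$ put
\[
\nu_{s,h}:=\one_{\{X_sX_{s+h}<0\}}+\one_{\{X_sX_{s-h}<0\}},\qquad
N_h:=\sum_{s\in R_n'}\nu_{s,h}.
\]
On $\mathcal F_0$ we use the coordinates $a:=1-\alpha>0$ and $b:=1-\beta>0$, so
that $a+b=1+\gamma$ and $\alpha+\beta=1-\gamma>0$. We set $w_h:=ah_1-bh_2$ and
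\[
q_{(j,0)}:=ja,\quad q_{(0,j)}:=jb,\quad
q_{(j,1)}:=ja-b+2b\alpha^j,\quad q_{(1,j)}:=jb-a+2a\beta^j .
\]

\begin{Pro}\label{upF}
If $\theta\in\mathcal F_0$, then there are random variables $L_0,L_1,L_2$,
depending on $n$ and $\theta$ but not on $h$, such that
\[
N_h=L_0\,q_h^{1/2}+L_1\,q_h^{3/2}+L_2\,w_h^2q_h^{-1/2}+\OP(n^{7/8}),
\qquad h\in\mathcal L .
\]
Moreover, $\Prob(L_0\ge cn^{7/4})\to1$ uniformly on compact sets, and
$L_1,L_2=\OP(n^{5/4})$.
\end{Pro}

Here $L_0$ plays the role of a local time at zero, as for the crossings of a
diffusion \citep{jacod}. The terms with $L_1$ and $L_2$ have to be eliminated,
which is the reason for using six lags.

A \emph{dyadic interval} is a set of integers $I=(t,t+T]$, where the length
$T=|I|$ is one of $1,2,4,\dots$ and $t\ge0$ is a multiple of $T$. Let
$\mathcal I_n$ be the family of dyadic intervals with $T\le n^{1/4}$ and
$n^{3/4}\le t\le n-T$. Put
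\[
Z_{I,\ell}:=\frac14\prod_{m=\ell}^{\ell+1}
\big(\sign X_{t+T,m}-\sign X_{t,m}\big),\qquad
g(x):=\frac{\pi x}{2\big(\sqrt{1-x^2}+x\arcsin x\big)} .
\]
The function $g$ maps $[-1,1]$ onto itself and has a positive derivative on
$(-1,1)$.

\begin{Pro}\label{upE}
If $\theta\in\mathcal E_0$, then, with both sums taken over $I\in\mathcal I_n$
and $n/2\le\ell<n$,
\[
\frac{\sum Z_{I,\ell}}{\sum|Z_{I,\ell}|}
=g(\beta)+\OP\Big(\frac1{n^{1/2}\log n}\Big).
\]
\end{Pro}

Finally, we explain why it is enough to state the propositions for
$\mathcal F_0$ and $\mathcal E_0$. The fields $(-1)^kX_{k,\ell}$,
$(-1)^\ell X_{k,\ell}$ and $X_{\ell,k}$ satisfy \eqref{model} with standard
normal errors and with parameters
\begin{equation}\label{sym}
(-\alpha,\beta,-\gamma),\qquad(\alpha,-\beta,-\gamma),\qquad
(\beta,\alpha,\gamma),
\end{equation}
respectively. These transformations act bijectively on the record $Y_n^{(K)}$.
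Their compositions carry each face to $\mathcal F_0$ and each edge of
$\mathcal E$ to $\mathcal E_0$.

\section{Covariance structure}

Let first $\theta\in\mathcal F_0$. The characteristic polynomial is
\[
p(z_1,z_2):=1-\alpha z_1-\beta z_2-\gamma z_1z_2
=b(1-z_1)+a(1-z_2)-\gamma(1-z_1)(1-z_2).
\]
Since $\operatorname{Re}(1-z)^{-1}\ge1/2$ for $|z|\le1$, $z\ne1$, we have
\begin{equation}\label{real}
\operatorname{Re}\frac{p(z_1,z_2)}{(1-z_1)(1-z_2)}\ge\frac{a+b}2-\gamma
=\frac{1-\gamma}2>0,\qquad |z_i|\le1,\ z_i\ne1 .
\end{equation}
Together with $p(1,z)=a(1-z)$ and $p(z,1)=b(1-z)$, this shows that $(1,1)$ is the
only zero of $p$ in the closed bidisc. Let $G(u)$, $u\in\mathbb Z^2$, be the
Taylor coefficients of $1/p$, extended by zero. Then
\begin{equation}\label{ma}
X_s=\sum_{u\in\mathbb N^2}G(s-u)\varepsilon_u .
\end{equation}
Write $\nabla_hG(u):=G(u+h)-G(u)$ and
$v_h:=\sum_{u\in\mathbb Z^2}(\nabla_hG(u))^2$. Clearly $v_{-h}=v_h>0$ for
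$h\ne0$.

\begin{Lem}\label{vario}
If $h$ has one of the forms $(j,0)$, $(0,j)$, $(j,1)$, $(1,j)$ with $j\ge1$, then
\[
v_h=\frac{q_h}{ab(\alpha+\beta)} .
\]
Consequently $\Var(X_s-X_t)\le C\|s-t\|$ for all sites $s,t$, including those on
the axes.
\end{Lem}

\begin{proof}
We have $G_\ell(z):=\sum_kG(k,\ell)z^k=\phi(z)^\ell/(1-\alpha z)$, where
\[
\phi(z):=\frac{\beta+\gamma z}{1-\alpha z}=1-b\,\frac{1-z}{1-\alpha z}.
\]
On the unit circle $|1-\alpha z|^2-|\beta+\gamma z|^2=b(\alpha+\beta)|1-z|^2$, so
\[
\sum_{\ell\ge0}|G_\ell(z)|^2=\frac1{b(\alpha+\beta)|1-z|^2}.
\]
Parseval's identity gives $v_{(j,0)}=j/(b(\alpha+\beta))$. For $h=(j,1)$, row
$-1$ of $\nabla_hG$ contributes $1/(1-\alpha^2)$, and row $\ell\ge0$ has
generating function $z^{-j}(\phi-z^j)G_\ell$. As
\[
\frac{\phi(z)-z^j}{1-z}=\sum_{i=0}^{j-1}z^i-b\sum_{i\ge0}\alpha^iz^i,
\]
we obtain
\[
v_{(j,1)}=\frac1{1-\alpha^2}+\frac1{b(\alpha+\beta)}
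\Big(j-\frac{2b(1-\alpha^j)}a+\frac{b^2}{1-\alpha^2}\Big)
=\frac{q_{(j,1)}}{ab(\alpha+\beta)}.
\]
The other two formulas follow by symmetry. The last assertion follows from
\eqref{ma} by joining $s$ to $t$ with a horizontal and a vertical segment.
\end{proof}

For $u\in\mathbb Z^2$ let $\bar u:=u_1+u_2$, and for a function $F$ on
$\mathbb Z^2$ let $\|F\|_{[m]}^2:=\sum_{\bar u=m}F(u)^2$. Put
$G':=\nabla_{(1,-1)}G/(a+b)$.

\begin{Lem}\label{green}
For fixed $h\in\mathbb Z^2$ and all $m\ge C$,
\[
cm^{-1/2}\le\|G\|_{[m]}^2\le Cm^{-1/2},\qquad
\|G'\|_{[m]}^2\le Cm^{-3/2},\qquad
\|\nabla_hG-w_hG'\|_{[m]}^2\le Cm^{-5/2}.
\]
Further, convolution with $G\one_{\{\bar u=m\}}$ has norm at most $C$ on
$\ell^2(\mathbb Z^2)$.
\end{Lem}

\begin{proof}
Let $\widehat G_m(x):=\sum_{\bar u=m}G(u)e^{\mathrm ixw_u}$ for
$|x|\le\pi/(a+b)$. On each antidiagonal $w_u$ runs through an arithmetic
progression with difference $a+b$, so Parseval's identity applies on this
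interval. Factorize
\[
p(ze^{\mathrm iax},ze^{-\mathrm ibx})=(1-\lambda_1(x)z)(1-\lambda_2(x)z).
\]
Then $\widehat G_m=\sum_{i=0}^m\lambda_1^i\lambda_2^{m-i}$. For $x\ne0$ both
$\lambda_1$ and $\lambda_2$ have modulus less than one, because $(1,1)$ is the
only zero of $p$ in the closed bidisc. At $x=0$ they are $1$ and $-\gamma$.
Expanding the simple root at $1$ gives
\[
\log\lambda_1(x)=-\frac{ab(1-\gamma)}{2(1+\gamma)}\,x^2+O(|x|^3).
\]
Hence, for a small $\delta>0$,
\[
\widehat G_m(x)=\one_{\{|x|\le\delta\}}
\frac{\lambda_1(x)^{m+1}}{\lambda_1(x)-\lambda_2(x)}+O(e^{-cm}),
\]
and for $|x|\le\delta$ the main term has modulus between $ce^{-Cmx^2}$ and
$Ce^{-cmx^2}$. Passing from $G$ to $\nabla_hG$ multiplies the main term by
$e^{-\mathrm ixw_h}\lambda_1^{\bar h}-1=-\mathrm ixw_h+O(x^2)$. Passing to $G'$
therefore multiplies it by $-\mathrm ix+O(x^2)$. The three estimates follow by
integrating $x^{2i}e^{-cmx^2}$ for $i=0,1,2$. The norm of the convolution
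operator is $\sup_x|\widehat G_m(x)|\le C$.
\end{proof}

Since $G(0)=1$, Lemma \ref{green} and \eqref{ma} imply
\begin{equation}\label{var}
c(k\wedge\ell)^{1/2}\le\Var X_{k,\ell}\le C(k+\ell)^{1/2}.
\end{equation}

We regard $q=(q_h)$ and $w=(w_h)$ as vectors in $\mathbb R^{\mathcal L}$ that
depend polynomially on $(a,b)$. Their powers are taken coordinatewise.

\begin{Lem}\label{rank}
On $\mathcal F_0$ the vectors $q$, $\partial_aq$, $\partial_bq$, $q^2$, $w^2$ are
linearly independent. In particular, so are $q^{1/2}$, $q^{3/2}$, $w^2q^{-1/2}$.
\end{Lem}

\begin{proof}
Suppose that $x_0q+x_1\partial_aq+x_2\partial_bq+x_3(q^2-w^2)+x_4w^2=0$. The lags
$(1,0)$ and $(2,0)$ give $x_4=0$ and $x_1=-ax_0$. Then $(0,1)$ gives
$x_2=-bx_0$. The lags $(1,1)$ and $(2,1)$ now yield
\[
2ab\,(x_0+2\alpha\beta x_3)=0,\qquad
4ab\,\big(\alpha x_0+\alpha^2(2\beta+ab)x_3\big)=0 .
\]
Thus $\alpha^2x_3=0$, and in the same way $(1,2)$ yields $\beta^2x_3=0$. Since
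$\alpha+\beta>0$, we get $x_3=0$, and all coefficients vanish.
\end{proof}

Now let $\theta\in\mathcal E_0$. Then
$X_{k,\ell}=\sum_{i\le k}\sum_{j\le\ell}\beta^{\ell-j}\varepsilon_{i,j}$. Put
$\sigma_\ell^2:=\sum_{j=0}^{\ell-1}\beta^{2j}$ and
$W_{k,\ell}:=X_{k,\ell}/\sigma_\ell$. The field $W$ has the same signs as $X$.
Each row $W_{\cdot,\ell}$ is a standard Gaussian random walk, and
\[
\Cov(W_{k,\ell},W_{k',m})=(k\wedge k')\varrho_{\ell,m},\qquad
\varrho_{\ell,m}=\varrho_{m,\ell}:=\beta^{m-\ell}\sigma_\ell/\sigma_m
\quad(\ell\le m).
\]

\begin{Lem}\label{edge}
Let $\Omega$ be the inverse of $(\varrho_{\ell,m})_{\ell,m\le n}$, and let a dot
denote differentiation in $\beta$. Then
\[
\|\Omega\|\le C,\qquad\sum_{\ell<m\le n}\dot\varrho_{\ell,m}^{\,2}\le Cn .
\]
If $f_\ell$ is a square integrable function of rows $\ell$ and $\ell+1$, then
$\Var\big(\sum_\ell f_\ell\big)\le C\sum_\ell\Var f_\ell$.
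\end{Lem}

\begin{proof}
We have $x^\top\Omega x=\sum_\ell(\sigma_\ell x_\ell
-\beta\sigma_{\ell-1}x_{\ell-1})^2$ with $\sigma_0=0$. For $\ell\geq1$ we have
$1\le\sigma_\ell\le C$ and $|\dot\sigma_\ell|\le C$, so
$|\dot\varrho_{\ell,\ell+d}|\le Cd|\beta|^{d-1}$. This proves the two bounds.

The rows form a Markov chain. The maximal correlation of two jointly Gaussian
vectors equals their largest linear correlation \citep{kr}. For $m>\ell$ the
correlation of $f_\ell$ and $f_m$ is therefore at most
$|\varrho_{\ell+1,m}|\le|\beta|^{m-\ell-1}$ in modulus.
\end{proof}

We close the section with the tools for the lower bounds. Let $X$ be a centred
Gaussian vector indexed by $R_n$ with invertible covariance matrix $\Sigma$. For
$\Lambda\in\mathbb R^{R_n}$ let $\partial_\Lambda$ be the derivative in direction
$\Lambda$. Its adjoint with respect to the law of $X$ is
\[
\partial_\Lambda^*F(x)=\langle\Sigma^{-1}\Lambda,x\rangle F(x)
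-\partial_\Lambda F(x).
\]
These adjoints commute with each other, and
\begin{equation}\label{comm}
\partial_\Lambda\partial_{\Lambda'}^*-\partial_{\Lambda'}^*\partial_\Lambda
=\langle\Lambda,\Sigma^{-1}\Lambda'\rangle .
\end{equation}
Call $F$ \emph{admissible} if it is locally Lipschitz and both $F$ and its
gradient grow at most polynomially. For admissible $F,F'$, relation \eqref{comm}
and mollification give
\[
\E\,\partial_\Lambda^*F\,\partial_{\Lambda'}^*F'
=\langle\Lambda,\Sigma^{-1}\Lambda'\rangle\,\E FF'
+\E\,\partial_{\Lambda'}F\,\partial_\Lambda F' .
\]
Hence, if the matrix $(\langle\Lambda_i,\Sigma^{-1}\Lambda_{i'}\rangle)_{i,i'}$
has norm at most $M$, then
\begin{equation}\label{div}
\E\Big(\sum_i\partial_{\Lambda_i}^*F_i\Big)^2
\le M\sum_i\E F_i^2+\sum_{i,i'}\E(\partial_{\Lambda_{i'}}F_i)^2 .
\end{equation}
It is essential below that only derivatives in the directions $\Lambda_{i'}$
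occur here.

\begin{Lem}\label{local}
Let $\Lambda$ vanish outside $B\subset R_n$, and let $F$ be admissible with
$F(x)=0$ whenever $\min_{s\in B}|x_s|\le K$. Then
$\E(f\,\partial_\Lambda^*F)=0$ for every bounded measurable function $f$ of
$Y_n^{(K)}$.
\end{Lem}

\begin{proof}
If $\rho$ is the density of $X$, then
$\rho\,\partial_\Lambda^*F=-\partial_\Lambda(\rho F)$. On a line parallel to
$\Lambda$, the set where $\min_B|x_s|>K$ is a finite union of open intervals, and
$f$ is constant on each of them. The function $\rho F$ vanishes outside these
intervals and at infinity. So $f\,\partial_\Lambda(\rho F)$ integrates to zero
along every such line.
\end{proof}

\section{Proof of Proposition \ref{lowF}}

Enlarging the square by a factor less than two, we may assume that $n=2^J$. Write
\eqref{model} on $R_n$ as $PX=\varepsilon$, so that $\Sigma^{-1}=P^\top P$. Let
$P_t$ and $P_*$ be the corresponding matrices for $\theta(t)$ and $\theta_*$. The
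derivative of $P_t$ at zero is $P_*-P$. Hence
\[
U:=\frac d{dt}P_t^{-1}\varepsilon\,\Big|_{t=0}=P^{-1}Q\varepsilon,\qquad
Q:=\mathrm{Id}-P_*P^{-1}.
\]
The matrix $P_*P^{-1}$ is a compression of the operator of multiplication by
$(1-z_1)(1-z_2)/p$ on the Hardy space of the bidisc. Thus $\|Q\|\le C$ by
\eqref{real}. Extend $U$ by zero to the axes. Lemma \ref{vario} gives
\begin{equation}\label{Uinc}
\Var(U_s-U_{s'})\le\|Q\|^2\Var(X_s-X_{s'})\le C\|s-s'\| .
\end{equation}

For $0\le j\le J$ let $U^{(j)}$ be the piecewise bilinear interpolant of $U$ on
the grid of mesh $2^j$, and let $U^{(J+1)}:=0$. For a node
$o\in R_n\cap2^j\mathbb Z^2$ consider the hat function
\[
\Lambda_{j,o}(s):=(1-2^{-j}|s_1-o_1|)_+\,(1-2^{-j}|s_2-o_2|)_+,\qquad s\in R_n,
\]
and denote its support by $B_{j,o}$. Telescoping gives
\[
U=\sum_{j=0}^J\sum_o\xi_{j,o}\Lambda_{j,o},\qquad
\xi_{j,o}:=U_o-U_o^{(j+1)} .
\]
Each $\xi_{j,o}$ is a linear function of $X$, and $\Var\xi_{j,o}\le C2^j$ by
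\eqref{Uinc}. Integration by parts against smooth test functions shows that the
score of the exact data at $t=0$ is
$\sum_{j,o}\partial^*_{\Lambda_{j,o}}\xi_{j,o}$.

Let $\psi(x):=1\wedge(1-x)_+$ and
\[
\Phi_{j,o}:=\max_{s\in B_{j,o}}|X_s-X_o|,\qquad
\chi_{j,o}:=\psi\big(|X_o|-\Phi_{j,o}-K\big).
\]
If $|X_s|\le K$ for some $s\in B_{j,o}$, then $\chi_{j,o}=1$. Lemma \ref{local},
applied to $(1-\chi_{j,o})\xi_{j,o}$, yields
\begin{equation}\label{scoreF}
\frac d{dt}\E_{\theta(t)}f\,\Big|_{t=0}=\sum_{j=0}^J\E(fS_j),\qquad
S_j:=\sum_o\partial^*_{\Lambda_{j,o}}(\chi_{j,o}\xi_{j,o}).
\end{equation}

Fix $j$ and omit it from the indices. Since $p(1,1)=0$, the vector $P\Lambda_o$
has $O(4^j)$ nonzero entries, each of size $O(2^{-j})$. The supports of these
vectors have bounded overlap, so their Gram matrix has norm at most $C$. Writing
$\xi_o=\langle y,PX\rangle$ with a deterministic vector $y$, we deduce that
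\[
\sum_{o'}(\partial_{\Lambda_{o'}}\xi_o)^2
=\sum_{o'}\langle y,P\Lambda_{o'}\rangle^2\le C\|y\|^2=C\Var\xi_o\le C2^j .
\]
Also $|\partial_{\Lambda_{o'}}\chi_o|\le3$, and this derivative is zero unless
$B_o$ and $B_{o'}$ intersect. The function $\chi_o$ and its derivatives vanish
outside the event $A_o:=\{|X_o|\le\Phi_o+K+1\}$. Therefore \eqref{div} gives
\begin{equation}\label{Sj}
\E S_j^2\le C\sum_o\E\big((\xi_o^2+2^j)\one_{A_o}\big).
\end{equation}

Let $\sigma^2:=\Var X_o$. We claim that
\begin{equation}\label{ball}
\E\big((\xi_o^2+2^j)\one_{A_o}\big)\le C2^j(2^{j/2}+K)/\sigma .
\end{equation}
By Lemma \ref{vario} and Gaussian chaining \citep{dudley}, the $L_3$ norm of
$\Phi_o$ is $O(2^{j/2})$. Regress $\xi_o$ and the increments $X_s-X_o$ on
$\zeta:=X_o/\sigma$. This gives
\[
\Phi_o\le\Phi^\perp+C_12^{j/2}|\zeta|,\qquad
|\xi_o|\le|\xi^\perp|+C_12^{j/2}|\zeta|,
\]
where the pair $(\Phi^\perp,\xi^\perp)$ is independent of $\zeta$ and has $L_3$
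norm $O(2^{j/2})$. If $\sigma\le2C_12^{j/2}$, then \eqref{ball} is trivial.
Otherwise $A_o$ implies $|\zeta|\le2(\Phi^\perp+K+1)/\sigma$. We integrate first
in $\zeta$ and use the boundedness of $(1+x^2)e^{-x^2/2}$. H\"older's inequality
then gives \eqref{ball}.

By \eqref{var}, the sum of $(\Var X_o)^{-1/2}$ over the nodes of level $j$ is at
most $C4^{-j}n^{7/4}$. Thus \eqref{Sj} and \eqref{ball} imply
\[
\E S_j^2\le C(1+K)\,2^{-j/2}\,n^{7/4}.
\]
The square roots of these bounds are summable in $j$, so the proposition follows
from \eqref{scoreF} and the Cauchy--Schwarz inequality. \qed

\section{Proof of Proposition \ref{lowE}}

Again we may assume that $n$ is a power of two. We work with the normalized field
$W$. For a dyadic interval $I\subset(0,n]$ with $|I|\ge2$, let $e_I$ be the Haar
vector, equal to $|I|^{-1/2}$ on the left half of $I$, to $-|I|^{-1/2}$ on the
right half, and to zero elsewhere. Together with the constant unit vector $e_*$,
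these vectors form an orthonormal basis of $\mathbb R^n$.

Let $\Lambda_{I,\ell}$ be the field whose $\ell$th row consists of the partial
sums of $e_I$ and whose other rows are zero. For $I\ne*$ it vanishes outside
$I\times\{\ell\}$. Write $\partial_{I,\ell}$ for the derivative in this
direction. The covariance matrix $\Sigma$ of $W$ satisfies
\[
\Sigma=\sum_I\sum_{\ell,m}\varrho_{\ell,m}\Lambda_{I,\ell}\Lambda_{I,m}^\top,
\qquad
\langle\Lambda_{I,\ell},\Sigma^{-1}\Lambda_{I',m}\rangle
=\one_{\{I=I'\}}\Omega_{\ell,m}.
\]
A centred Gaussian density $\rho$ satisfies
$\dot\rho=\frac12\sum_{s,s'}\dot\Sigma_{s,s'}\partial_s\partial_{s'}\rho$
\citep{plackett}. Since $\dot\varrho_{\ell,\ell}=0$, the score of $W$ is
\begin{equation}\label{scoreE}
\sum_I\sum_{\ell<m}\dot\varrho_{\ell,m}\,\partial^*_{I,\ell}\partial^*_{I,m}1 .
\end{equation}
Each term involves two different rows, which allows us to insert two cutoffs.

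For a dyadic interval $I=(t,t+T]$ put
\[
y_{I,\ell}:=\frac{W_{t,\ell}}{\sqrt T},\qquad
z_{I,\ell}:=\frac{W_{t+T,\ell}-W_{t,\ell}}{\sqrt T},\qquad
\Psi_{I,\ell}:=\sum_{H\subseteq I}\Big(\frac{|H|}T\Big)^{3/2}z_{H,\ell}^4,
\]
where $H$ runs through the dyadic subintervals of $I$. The weights have a bounded
sum, so each moment of $\Psi_{I,\ell}$ is bounded. For $k\in I$, the interval
$(t,k]$ is a disjoint union of dyadic intervals of distinct lengths. Hence
\[
|W_{k,\ell}-W_{t,\ell}|\le\sqrt T\sum_{i\ge0}2^{-i/2}
\big(2^{3i/2}\Psi_{I,\ell}\big)^{1/4}=\sqrt T\,(C_0\Psi_{I,\ell})^{1/4}
\]
with an absolute constant $C_0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that
equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set
\[
\chi_{I,\ell}:=\psi\big(y_{I,\ell}^4-C_0\Psi_{I,\ell}\big),\qquad
A_{I,\ell}:=\{y_{I,\ell}^4\le C_0\Psi_{I,\ell}+2\},\qquad\chi_{*,\ell}:=1 .
\]
The function $\chi_{I,\ell}$ depends on row $\ell$ only. It equals one in a
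neighbourhood of every configuration in which this row has a zero in $I$. Now
\[
1-\chi_{I,\ell}\chi_{I,m}=(1-\chi_{I,\ell})+\chi_{I,\ell}(1-\chi_{I,m}).
\]
We apply Lemma \ref{local} with $K=0$ twice: to
$\partial^*_{I,m}(1-\chi_{I,\ell})$ in direction $\Lambda_{I,\ell}$, and to
$\partial^*_{I,\ell}\big(\chi_{I,\ell}(1-\chi_{I,m})\big)$ in direction
$\Lambda_{I,m}$. By \eqref{scoreE} we obtain
\begin{equation}\label{scoreE2}
\frac d{d\beta}\E_\theta f=\E\Big(f\sum_IS_I\Big),\qquad
S_I:=\sum_{\ell<m}\dot\varrho_{\ell,m}\,
\partial^*_{I,\ell}\partial^*_{I,m}(\chi_{I,\ell}\chi_{I,m}).
\end{equation}

Next we estimate the derivatives of the cutoffs. The derivative
$\partial_{I,\ell}z_{H,\ell}$ is $\pm(|H|/|I|)^{1/2}$ if $H\subsetneq I$, and
zero otherwise. The derivative $\partial_{I,\ell}y_{H,\ell}$ has modulus at most
$(|I|/|H|)^{1/2}$ if $H\subsetneq I$, and is zero otherwise. Consequently, for
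dyadic intervals $I\subsetneq I'$ of lengths $2\leq T<T'$,
\begin{align}
|\partial_{I,\ell}^{\,i}\chi_{I,\ell}|
&\le C(1+\Psi_{I,\ell})^i\one_{A_{I,\ell}},\qquad i=0,1,2,\label{d1}\\
|\partial_{I',\ell}\chi_{I,\ell}|
&\le C(T'/T)^{1/2}(1+\Psi_{I,\ell})\one_{A_{I,\ell}},\label{d2}\\
|\partial_{I,\ell}\chi_{I',\ell}|
&\le C(T/T')^{3/2}(1+\Psi_{I,\ell}).\label{d3}
\end{align}
For disjoint intervals the derivatives in \eqref{d2} and \eqref{d3} vanish.

If $t>0$ and $\ell\ne m$, the pair $(y_{I,\ell},y_{I,m})$ is independent of
$(\Psi_{I,\ell},\Psi_{I,m})$, and by Lemma \ref{edge} its density is at most
$CT/t$. Hence, for all $t\ge0$,
\begin{equation}\label{pI}
\E\big((1+\Psi_{I,\ell}+\Psi_{I,m})^4\one_{A_{I,\ell}\cap A_{I,m}}\big)
\le Cp_I,\qquad p_I:=\frac T{t+T}.
\end{equation}

Let $D_I$ denote the vector of derivatives $(\partial_{I,\ell})_{\ell\le n}$. Two
applications of \eqref{div}, together with \eqref{comm} and $\|\Omega\|\le C$,
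give
\[
\E S_I^2\le C\sum_{\ell<m}\dot\varrho_{\ell,m}^{\,2}\sum_{i=0}^2
\E\|D_I^i(\chi_{I,\ell}\chi_{I,m})\|^2,
\]
where $\|\cdot\|^2$ is the sum of the squared entries. Thus $\E S_*^2\le Cn$, and
$\E S_I^2\le Cnp_I$ by \eqref{d1} and \eqref{pI}.

For distinct intervals $I,I'$, the operators belonging to $I$ commute with those
belonging to $I'$, by \eqref{comm}. We move each adjoint to the other factor.
Since $\chi_{I,\ell}$ depends on row $\ell$ only, just the terms with equal pairs
of rows remain:
\[
\E S_IS_{I'}=\sum_{\ell<m}\dot\varrho_{\ell,m}^{\,2}\,
\E\big(\partial_{I',\ell}\chi_{I,\ell}\;\partial_{I',m}\chi_{I,m}\;
\partial_{I,\ell}\chi_{I',\ell}\;\partial_{I,m}\chi_{I',m}\big).
\]
This is zero for disjoint intervals. For $I\subsetneq I'$ its modulus is at most
$Cn(T/T')^2p_I$, by \eqref{d2}--\eqref{pI}. Each $I$ lies in at most one dyadic
interval of each greater length. It follows that
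\[
\E\Big(\sum_{I\ne*}S_I\Big)^2\le Cn\sum_{I\neq*}p_I
=Cn\sum_{T=2,4,\dots,n}\ \sum_{i=1}^{n/T}\frac1i\le Cn(\log n)^2 .
\]
Together with \eqref{scoreE2} this proves the proposition. \qed

\section{Proof of Proposition \ref{upF}}

Let $\mathcal G_m:=\sigma(\varepsilon_u:\bar u\le m)$. We first expand the
conditional expectation of $\nu_{s,h}$ given $\mathcal G_{\bar s-j}$. Here
$s\in R_n'$ and $j_0\le j\le n/4$, where $j_0$ is a large constant and $n$ is
large. With sums over $u\in\mathbb N^2$ satisfying $\bar u\le\bar s-j$, put
\[
\mu:=\sum G(s-u)\varepsilon_u,\qquad
\mu_h:=\sum\nabla_hG(s-u)\varepsilon_u,\qquad
\eta:=\sum G'(s-u)\varepsilon_u .
\]
Put also $\tau^2:=\sum_{m<j}\|G\|_{[m]}^2$ and
$\kappa:=\sum_{m\ge j}\|G'\|_{[m]}^2$. By Lemma \ref{green},
$\tau\asymp j^{1/4}$ and
\[
\Var\mu\ge cn^{1/2},\qquad\Var\eta\le\kappa\le C\tau^{-2},\qquad
\Var(\mu_h-w_h\eta)\le C\tau^{-6}.
\]
Let
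\[
V:=1+\tau|\eta|+\tau^3\sum_{h\in\pm\mathcal L}|\mu_h-w_h\eta| .
\]
We write $O_*(\tau^{-i})$ for a quantity bounded by
$C\tau^{-i}V^C(1+|\mu|/\tau)^{-1}$. The Gaussian variables occurring in $V$ have
bounded variances. Regressing them on $\mu$ shows that the density of $\mu$,
multiplied by $\E(V^{2C}\mid\mu)$, is $O(n^{-1/4})$. As
$\int(1+|x|/\tau)^{-2}dx=2\tau$, we get
\begin{equation}\label{star}
\E\,O_*(\tau^{-i})^2\le Cn^{-1/4}\tau^{1-2i}.
\end{equation}

\begin{Lem}\label{expand}
Let $\varphi,\varphi',\varphi''$ be the values at $\mu$ of the
$\mathcal N(0,\tau^2)$ density and of its first two derivatives. For
$h\in\mathcal L$,
\[
\E(\nu_{s,h}\mid\mathcal G_{\bar s-j})=\sqrt{\frac{8v_h}\pi}
\Big(\varphi-\frac{v_h}{24}\varphi''
+\frac{w_h^2}{2v_h}(\eta^2-\kappa)\varphi\Big)+O_*(\tau^{-5}).
\]
In the bracket, the first term is $O_*(\tau^{-1})$ and the other two are
$O_*(\tau^{-3})$.
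\end{Lem}

\begin{proof}
All distributions and expectations in this proof are conditional on
$\mathcal G_{\bar s-j}$. Let $h\in\pm\mathcal L$, and set
\[
\xi:=X_{s+h}-X_s,\qquad M:=(X_s+X_{s+h})/2 .
\]
Then $X_sX_{s+h}<0$ is equivalent to $|M|<|\xi|/2$.

Since $j\le n/4$, the axes do not affect the conditional covariances. By Lemma
\ref{green}, $X_s$ has variance $\tau^2$ and $X_{s+h}$ has variance
$\tau^2+O(\tau^{-2})$. The variable $\xi$ is normal with mean $\mu_h=O(V/\tau)$
and variance
\[
v_h-\sum_{m\ge j}\|\nabla_hG\|_{[m]}^2=v_h-w_h^2\kappa+O(\tau^{-4}).
\]
Moreover, $\Cov(M,\xi)=(\Var X_{s+h}-\Var X_s)/2=O(\tau^{-2})$. So, given $\xi$,
the variable $M$ is normal with variance $\tau^2-v_h/4+O(\tau^{-2})$ and mean
$\mu+\delta$, where
\[
\delta=\mu_h/2+\lambda(\xi-\mu_h)
\]
and $\lambda=O(\tau^{-2})$ is deterministic.

For a centred normal density with variance comparable to $\tau^2$, the $i$th
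derivative at $\mu+x$ is $(1+|x|)\,O_*(\tau^{-1-i})$. The derivative with respect
to the variance is half the second spatial derivative. We apply the midpoint rule
on $(-|\xi|/2,|\xi|/2)$ and then Taylor's formula in the mean and in the
variance. Since $|\delta|\le C(V+|\xi|)/\tau$, this gives
\begin{equation}\label{mid}
\Prob\big(|M|<|\xi|/2\,\big|\,\xi\big)
=|\xi|\Big(\varphi+\delta\varphi'-\frac{v_h}8\varphi''\Big)
+\frac{|\xi|^3}{24}\varphi''+(1+|\xi|)^C\,O_*(\tau^{-5}).
\end{equation}

The absolute moments of $\xi$ are smooth even functions of $\mu_h$, and
$\mu_h^2=w_h^2\eta^2+O(V^2\tau^{-4})$. Also
$\E\big(|\xi|(\xi-\mu_h)\big)=\Var\xi\cdot\E\sign\xi=O(|\mu_h|)$. With
$m_h:=(2v_h/\pi)^{1/2}$ we therefore have
\begin{align*}
\E|\xi|&=m_h\Big(1+\frac{w_h^2(\eta^2-\kappa)}{2v_h}\Big)+O(V^C\tau^{-4}),\\
\E(|\xi|\delta)&=\tfrac12m_hw_h\eta+O(V^C\tau^{-3}),\\
\E|\xi|^3&=2v_hm_h+O(V^C\tau^{-2}).
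\end{align*}
Take expectations in \eqref{mid} and add the results for $h$ and $-h$. The main
terms containing $\varphi'$ cancel, because $v_{-h}=v_h$ and $w_{-h}=-w_h$. What
remains is the stated formula.
\end{proof}

Taking $j\asymp n$ in the lemma, we see that
\begin{equation}\label{mean}
\E\nu_{s,h}\le Cn^{-1/4}.
\end{equation}
For a vector $x\in\mathbb R^{\mathcal L}$ with $\|x\|\le1$ let
\[
F_s:=\sum_hx_h\nu_{s,h},\qquad F_{s,j}:=\E(F_s\mid\mathcal G_{\bar s-j}).
\]
Recall that $v_h$ is proportional to $q_h$. Lemma \ref{expand} and \eqref{star}
give
\begin{equation}\label{three}
\E F_{s,j}^2\le Cn^{-1/4}j^{-\omega},\qquad
\omega=\begin{cases}
1/4&\text{for every }x,\\
5/4&\text{if }x\perp q^{1/2},\\
9/4&\text{if }x\perp q^{1/2},\ q^{3/2},\ w^2q^{-1/2}.
\end{cases}
\end{equation}

The variables $\Delta_s:=F_{s,j}-F_{s,2j}$ and $\Delta_t:=F_{t,j}-F_{t,2j}$ are
orthogonal when $\|s-t\|>Cj$. Indeed, suppose that $\bar t\le\bar s$ and
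condition on $\mathcal G_{\bar s-2j}$. Then $\Delta_s$ has mean zero and depends
only on the errors $\varepsilon_u$ with $\bar u>\bar s-2j$ and $u\le s+(2,2)$
coordinatewise. These sites lie within distance $O(j)$ of $s$. In the same way,
$\Delta_t$ depends only on errors within distance $O(j)$ of $t$. So the two
variables are conditionally independent. As $\E\Delta_s^2\le\E F_{s,j}^2$, we
obtain
\begin{equation}\label{step}
\Big\|\sum_{s\in R_n'}(F_{s,j}-F_{s,2j})\Big\|_{L_2}
\le Cn^{7/8}j^{1-\omega/2}.
\end{equation}
The same argument and \eqref{mean} show that $\sum_s(F_s-F_{s,j_0})$ has $L_2$
norm $O(n^{7/8})$.

We telescope over $j=j_0,2j_0,4j_0,\dots$ up to the value $J\in(n/8,n/4]$. The
remaining sum $\sum_sF_{s,J}$ has $L_2$ norm $O(n^{15/8-\omega/2})$, by
\eqref{three} and the triangle inequality. Thus
\begin{equation}\label{lin}
\Big\|\sum_hx_hN_h\Big\|_{L_2}\le\begin{cases}
Cn^{5/4}&\text{if }x\perp q^{1/2},\\
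Cn^{7/8}&\text{if }x\perp q^{1/2},\ q^{3/2},\ w^2q^{-1/2}.\end{cases}
\end{equation}
Let $L_0,L_1,L_2$ be the coefficients of the orthogonal projection of $(N_h)$ on
the span of $q^{1/2},q^{3/2},w^2q^{-1/2}$. By Lemma \ref{rank}, $L_1$ and $L_2$
are scalar products of $(N_h)$ with bounded vectors orthogonal to $q^{1/2}$.
Hence \eqref{lin} gives both the expansion and the bounds on $L_1,L_2$.

It remains to show that $N_{(1,0)}\ge cn^{7/4}$ with probability tending to one.
We apply \eqref{step} with $\omega=1/4$ and stop at $J\asymp n^{3/4}$. Let
$\mu(s)$ and $\varphi(s)$ be the quantities of Lemma \ref{expand} for the site
$s$ and $j=J$, and put $L:=\sum_{s\in R_n'}\varphi(s)$. By that lemma and
\eqref{star},
\[
\big\|N_{(1,0)}-(8v_{(1,0)}/\pi)^{1/2}L\big\|_{L_2}
\le C\big(n^{7/8}J^{7/8}+n^{15/8}J^{-5/8}\big)=o(n^{7/4}).
\]
Further, $\E L=\sum_s(2\pi\Var X_s)^{-1/2}\ge cn^{7/4}$ by \eqref{var}. The
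linear map $\varepsilon\mapsto(\mu(s))_s$ involves at most $2n$ antidiagonals of
$G$, so its norm is at most $Cn$ by Lemma \ref{green}. Since
$|\varphi'|\le C\tau^{-2}$, the Gaussian Poincar\'e inequality gives
\[
\Var L\le Cn^2\cdot n^2\tau^{-4}\le Cn^4/J=o(n^{7/2}).
\]
Chebyshev's inequality completes the proof. \qed

\section{Proof of Proposition \ref{upE}}

Fix $\ell$ and write $\varrho:=\varrho_{\ell,\ell+1}$. The process
$B_k:=(W_{k,\ell},W_{k,\ell+1})$ is a planar Gaussian random walk. Its step
covariance matrix $\Gamma$ has unit diagonal and off-diagonal entry $\varrho$.
For $I=(t,t+T]\in\mathcal I_n$ put
\[
\xi=\xi_I:=B_{t+T}-B_t,\qquad Z_I:=Z_{I,\ell},\qquad F_I:=Z_I-g(\varrho)|Z_I| .
\]
Almost surely, $Z_I\ne0$ exactly when $B_t$ lies in the rectangle with opposite
corners $0$ and $-\xi$, and then $Z_I=\sign(\xi_1\xi_2)$. For fixed $\xi$, the
Lebesgue integral of $F_I$ with respect to $B_t$ is therefore
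\[
H(\xi):=\xi_1\xi_2-g(\varrho)|\xi_1\xi_2| .
\]
For a vector with law $\mathcal N(0,\Gamma)$, the mean absolute product of the
coordinates is $\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)$. Hence $H$
has mean zero under $\mathcal N(0,v\Gamma)$ for every $v>0$.

The variable $B_t$ is independent of $\xi$. Its density is largest at the origin,
where it is of order $1/t$, and its value at $x$ differs from this maximum by
$O(\|x\|^2/t^2)$. It follows that
\begin{equation}\label{one}
\E|Z_I|\ge c\,\frac Tt,\qquad
\E\Big(|Z_I|\Big(1+\frac{\|\xi_I\|}{\sqrt T}\Big)^3\Big)\le C\,\frac Tt,\qquad
|\E F_I|\le C\,\frac{T^2}{t^2}.
\end{equation}
We also note that
\begin{equation}\label{sums}
\sum_{I\in\mathcal I_n}\frac Tt\asymp(\log n)^2,\qquad
\sum_{I\in\mathcal I_n}\frac{T^2}{t^2}\le Cn^{-1/2}.
\end{equation}

Now let $I'=(t',t'+T']\in\mathcal I_n$ with $T'\ge T$. Let $d$ be the distance
from $[t,t+T]$ to the set $\{0,t',t'+T'\}$. It is a multiple of $T$. We claim
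that
\begin{equation}\label{two}
|\E F_IF_{I'}|\le C\,\frac{T'}{t'}\times\begin{cases}
T/T'&\text{if }d\le T',\\ (T/d)^{3/2}&\text{if }d\ge T.\end{cases}
\end{equation}
If $d\le T'$, then $t\asymp t'$, and the first bound follows from
$|F_IF_{I'}|\le4|Z_I|$.

For the second bound we condition on $\mathcal H:=\sigma(B_{t'},B_{t'+T'})$.
Suppose first that $I$ lies between two consecutive points $k<k'$ of
$\{0,t',t'+T'\}$, and put $V:=\|B_{k'}-B_k\|/\sqrt{k'-k}$. Between $k$ and $k'$
the walk is a Gaussian bridge. So $\xi$ is conditionally normal, with covariance
matrix $v\Gamma$ for some $v\le T$ and with mean
\[
\mu=T\,\frac{B_{k'}-B_k}{k'-k},\qquad\|\mu\|\le TVd^{-1/2}.
\]
Given $\xi$ as well, $B_t$ has density $x\mapsto\rho(x+\lambda\xi)$. Here
$\lambda\in[0,1]$ is deterministic, and $\rho$ is an $\mathcal H$-measurable
normal density with covariance matrix at least $d\,\Gamma/2$. If $I$ lies after
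$I'$, the same description holds with $\mu=0$ and $\lambda=V=0$.

In both cases $\rho\le C/d$ and $\|\nabla\rho\|\le Cd^{-3/2}$. Therefore
\begin{align*}
|\E(F_I\mid\mathcal H)|
&\le\rho(0)\,|\E(H(\xi)\mid\mathcal H)|+Cd^{-3/2}\,\E(\|\xi\|^3\mid\mathcal H)\\
&\le\frac Cd\big(\|\mu\|\sqrt T+\|\mu\|^2\big)
+Cd^{-3/2}\big(\sqrt T+\|\mu\|\big)^3
\le C\Big(\frac Td\Big)^{3/2}(1+V)^3 .
\end{align*}
On the event $Z_{I'}\ne0$ we have $\|B_{t'}\|\le\|\xi_{I'}\|$, and hence
$V\le\|\xi_{I'}\|/\sqrt{T'}$. The second bound in \eqref{two} now follows from
\eqref{one} applied to $I'$.

For fixed $I'$ and $T$, each value of $d$ belongs to at most five intervals $I$.
We use the first bound of \eqref{two} for $d/T\le(T'/T)^{2/3}$ and the second one
otherwise. This gives
\[
\sum_{I:\,|I|=T}|\E F_IF_{I'}|\le C\,\frac{T'}{t'}\Big(\frac T{T'}\Big)^{1/3}.
\]
Summing over the dyadic lengths $T\le T'$ and then over $I'$, we obtain
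$\E(\sum_IF_I)^2\le C(\log n)^2$.

We now sum over $n/2\le\ell<n$. By Lemma \ref{edge} the total has variance
$O(n(\log n)^2)$, and by \eqref{one} and \eqref{sums} its mean is $O(n^{1/2})$.
Since $\varrho_{\ell,\ell+1}=\beta+O(e^{-cn})$ in this range,
\[
\sum Z_{I,\ell}-g(\beta)\sum|Z_{I,\ell}|=\OP(n^{1/2}\log n).
\]
The denominator $\sum|Z_{I,\ell}|$ has mean at least $cn(\log n)^2$. Because
$\mathcal I_n$ has at most $2n$ elements,
\[
\E\Big(\sum_I|Z_{I,\ell}|\Big)^2\le2n\,\E\sum_I|Z_{I,\ell}|\le Cn(\log n)^2 .
\]
By Lemma \ref{edge} the variance of the denominator is thus $O(n^2(\log n)^2)$,
which is negligible compared with its squared mean. So the denominator exceeds
$cn(\log n)^2$ with probability tending to one, and the proposition follows. \qed

\section{Proof of Theorem \ref{main}}

(i) By \eqref{sym} we may assume that $\theta\in\mathcal F_0\cup\mathcal E_0$.
In the statement on $Y_n^{(K_n)}$, let $r_n$ stand for $(1+K_n)^{1/2}n^{7/8}$.
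Put $t_n:=\epsilon/r_n$ with a small constant $\epsilon>0$. Take
$\theta_n:=\theta(t_n)$ on $\mathcal F_0$ and
$\theta_n:=(1,\beta+t_n,-\beta-t_n)$ on $\mathcal E_0$. Then
$2c/r_n\le\|\theta_n-\theta\|\le C/r_n$ for some $c>0$.

The map $t\mapsto\theta(t)$ is a flow, so Proposition \ref{lowF} applies at every
point of the path from $\theta$ to $\theta_n$. On $\mathcal E_0$ the same is true
of Proposition \ref{lowE}. Integrating along the path gives
\[
|\Prob_{\theta_n}(A)-\Prob_\theta(A)|\le C\epsilon\le1/3
\]
for every event $A$ determined by the record. Take
$A:=\{r_n\|\widetilde\theta_n-\theta\|<c\}$. On this event
$r_n\|\widetilde\theta_n-\theta_n\|\ge c$. As
$\Prob_\theta(A^c)+\Prob_{\theta_n}(A)\ge2/3$, the assertion follows.

\smallskip
(ii) On $\mathcal E_0$ define
\[
\widehat\beta:=g^{-1}\Big(\sum Z_{I,\ell}\Big/\sum|Z_{I,\ell}|\Big),\qquad
\widehat\theta_n:=(1,\widehat\beta,-\widehat\beta).
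\]
Here and below the estimator is given an arbitrary value when its formula is not
defined. Proposition \ref{upE} yields the rate $n^{1/2}\log n$.

On $\mathcal F_0$, squaring the expansion of Proposition \ref{upF} gives
\begin{equation}\label{sq}
N_h^2/L_0^2=q_h+\epsilon_1q_h^2+\epsilon_2w_h^2+\OP(n^{-7/8}),\qquad
\epsilon_i:=2L_i/L_0=\OP(n^{-1/2}).
\end{equation}
Since $q_{(1,0)}+q_{(0,1)}-q_{(1,1)}=2ab$, the preliminary estimators
\[
\widetilde a:=\frac{N_{(1,0)}^2+N_{(0,1)}^2-N_{(1,1)}^2}{2N_{(0,1)}^2},\qquad
\widetilde b:=\frac{N_{(1,0)}^2+N_{(0,1)}^2-N_{(1,1)}^2}{2N_{(1,0)}^2}
\]
have errors $\OP(n^{-1/2})$. We improve them by one Gauss--Newton step. Let a
tilde denote evaluation at $(\widetilde a,\widetilde b)$. By \eqref{sq} and
Taylor's formula,
\[
(N_h^2/L_0^2)_{h\in\mathcal L}=\widetilde q
+(a-\widetilde a)\,\widetilde{\partial_aq}
+(b-\widetilde b)\,\widetilde{\partial_bq}
+\epsilon_1\widetilde q^{\,2}+\epsilon_2\widetilde w^{\,2}+\OP(n^{-7/8}).
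\]
Let $y_0,\dots,y_4$ be the least squares coefficients of the vector $(N_h^2)$ on
the five vectors on the right, in this order. By Lemma \ref{rank}, the smallest
singular value of the matrix they form is bounded away from zero with probability
tending to one. Hence
\[
\widehat a:=\widetilde a+y_1/y_0=a+\OP(n^{-7/8}),\qquad
\widehat b:=\widetilde b+y_2/y_0=b+\OP(n^{-7/8}),
\]
and $\widehat\theta_n:=(1-\widehat a,\,1-\widehat b,\,\widehat a+\widehat b-1)$
has the required rate.

Finally, the face or edge need not be known in advance. Let
\[
\pi_1:=\frac{N_{(1,0)}}{2|R_n'|},\qquad\pi_2:=\frac{N_{(0,1)}}{2|R_n'|}
\]
be the proportions of horizontal and vertical sign changes. Call a proportion low
if it is less than $n^{-1/8}$, high if it exceeds $1-n^{-1/8}$, and intermediate
otherwise. On $\mathcal F_0$ both proportions are low with probability tending to
one, by \eqref{mean}. On $\mathcal E_0$ the arcsine law gives
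$\E\pi_1=O(n^{-1/2})$ and $\E\pi_2\to\pi^{-1}\arccos\beta$, while
$\Var\pi_2=O(1/n)$ by Lemma \ref{edge}. So there, with probability tending to
one, $\pi_1$ is low and $\pi_2$ is intermediate.

The three transformations in \eqref{sym} replace $(\pi_1,\pi_2)$ by
$(1-\pi_1,\pi_2)$, $(\pi_1,1-\pi_2)$ and $(\pi_2,\pi_1)$, respectively. The four
faces and the four edges therefore produce eight different patterns. The pattern
identifies the correct face or edge with probability tending to one, uniformly on
compact subsets. We transform the signs accordingly, apply the estimator for
$\mathcal F_0$ or $\mathcal E_0$, and transform the result back. \qed

\end{document}
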